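# Smooth Map and Reduce on Real Arrays Are Not Closed under Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse derivative of `reduce` is usually written with scans, so it lies outside the language being differentiated. We ask whether this can be avoided in the language of Huot and Shaikhha. That language has maps and associative reductions on arrays of reals, smooth scalar primitives, and no indices or conditionals. We show that it cannot be avoided at any run-time cost. No scan-free program computes the gradient of the product of an array for infinitely many lengths, whatever its smooth primitives and its nesting. Adding the first $k$ derivatives of the product to the source language does not make the next one definable. With arrays of tuples, the gradient of the product becomes definable, and its optimal scan-free cost is quadratic. In that setting, reduction over a smooth monoid on $\mathbb R^d$ has a scan-free reverse derivative of linear cost exactly when the monoid is a commutative group.

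## 1 Introduction

Reverse-mode automatic differentiation (AD) of array programs needs a derivative rule for each array operation. Huot and Shaikhha [10] give purely functional rules for a language, Source, whose array operations are `map2` and `reduce`. The rules produce terms of a larger language, Target, which also has two scans and two shifts. These four operators enter through the rule for `reduce`.

A scan is more expensive than a reduction, and compilers use special rules to avoid it for common operators [3, 15]. So it is natural to ask whether the scans belong to the derivative itself or only to this way of computing it. In other words, is Source closed under differentiation?

In this paper, we show that it is not, and we determine which reductions are responsible. Table 1 summarizes the answer for the product of an array.

| Array operations | Array entries | Best cost of one program for all lengths $n$ |
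|---|---|---|
| map, reduce, shifts | reals | no such program (Theorem 5.1) |
| map, reduce, shifts | tuples of reals | $\Theta(n^2)$ (Corollary 5.5, Example 5.6) |
| map, reduce, shifts, scans | reals | $\Theta(n)$ [10] |

*Table 1. The gradient of the product, with arbitrary smooth primitives.*

### 1.1 Examples

**Example 1.1 (With scans).** Let `prod(A)` be `reduce * 1 A`, where $A=[a_1,\dots,a_n]$. Entry $i$ of its gradient is $\prod_{j\ne i}a_j$. The transformation of [10] gives

```
map2 * (scanr * 1 (shift1L A)) (shift1R (scanl * 1 A))
```

Dividing `prod(A)` by $a_i$ would avoid the scans, but fails when an entry is zero.

**Example 1.2 (Without scans, at a fixed length).** Write $e_k$ for the elementary symmetric polynomials and $s_m=\sum_j a_j^m$ for the power sums. Then
$$\prod_{j\ne i}a_j=\sum_{k=0}^{n-1}(-a_i)^k e_{n-1-k}(a).$$
By Newton's identities, the right side is a polynomial in $a_i,s_1,\dots,s_{n-1}$. So $n-1$ reductions suffice.

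Nesting does better. Put $K=\lceil\sqrt n\rceil$ and $D=\lfloor\sqrt n\rfloor$. Each monomial of that polynomial has at most $D$ factors $s_m$ with $m>K$. Expanding these factors gives
$$\prod_{j\ne i}a_j=\sum_{j_1}\cdots\sum_{j_D}\Phi(a_i,a_{j_1},\dots,a_{j_D},s_1,\dots,s_K)$$
for a polynomial $\Phi$. This uses at most $2\sqrt n+1$ reductions. We must rule out that further nesting, further products or unusual primitives bring the number down to a constant.

### 1.2 Contributions

Throughout, primitives are smooth and each `reduce` has an associative operator with a unit. We make the following contributions:

- We prove that a Source term for the gradient of `prod` at length $n$ contains $\Omega(\log n/\log\log n)$ array operations, even if it is chosen separately for each $n$ (Section 4). Hence Source is not closed under differentiation.
- We show that shifts do not restore closure (Section 5.1). We also show that, over Source, the first $k$ derivatives of `prod` do not define the next one (Section 5.2).
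- For arrays of tuples, we show that commutative groups are the only monoids whose reductions have scan-free reverse derivatives of linear cost (Section 5.3). This is a converse to the known rule for commutative invertible operators [3].

Next, we fix the languages and explain the ideas behind the proof.

## 2 Differentiating reduce

### 2.1 Source and Target languages

The types of Source are reals, pairs and arrays of reals. Its terms are built from variables, constants, `let`, pairs, projections, scalar primitives, and two array operations:

- `map2 (x,y.t) A B` applies `t` entrywise. The body `t` may use any variable in scope and may contain array operations.
- `reduce (x,y.t) v A` combines the entries of `A`. The operator `t` has no other free variables, is associative, and has unit `v`.

We allow every smooth function $\mathbb R^k\to\mathbb R$ as a primitive, and maps over any number of arrays of equal length. This only strengthens the lower bounds.

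Target adds tuples, lambda abstractions, `scanl`, `scanr`, and the shifts `shift1L` and `shift1R`. The shifts drop the first and the last entry of an array, respectively.

Following [10], the *nesting* of a term is 0 if it has no array operation, and 1 if it has some but none occurs in the function argument of another, and so on. A `reduce` is *inner* if it occurs in the body of a map. A term is *size-generic* if it does not mention the length $n$ of its input. The terms produced by the transformation of [10] from size-generic programs serve all lengths at once, and we ask the same of any replacement.

### 2.2 Insights for the lower bound

**Insight 1.** Up to a smooth change of coordinates, the only scalar reductions are the sum and the product.

**Insight 2.** Near the zero array, a product is either the exponential of a sum or vanishes to order $n$. The gradient of `prod` has degree $n-1$, so products of the second kind contribute nothing to it.

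**Insight 3.** Keep only $M$ power sums as variables. The bound variables of a program then become nilpotent. After imposing one equation per `reduce`, the whole program becomes a polynomial whose degree does not depend on $n$. But $e_{n-1}$ has an isolated singularity whose order grows with $n$, and Bézout's theorem makes these two facts incompatible.

## 3 The operators of reduce

This section provides the facts about smooth monoids that we use later. They are tools, and we claim no priority for them.

Let $\star$ be a smooth associative operation on $\mathbb R^d$ with unit $\iota$. Write $L_x(y)=x\star y$ and $R_x(y)=y\star x$. By the implicit function theorem, points near $\iota$ have smooth two-sided inverses. So the invertible elements form an open set and a Lie group. Let $H$ be its identity component.

### 3.1 The boundary of the invertible elements

**Lemma 3.1.** *Suppose $H$ is commutative and $H\ne\mathbb R^d$. There are a non-invertible point $o$ and a smooth path $\eta:[0,1]\to\mathbb R^d$ such that $\eta(0)=o$, $\eta((0,1])\subset H$, and $\eta(\tau)\star o=o\star\eta(\tau)=o$ for all $\tau$.*

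*Proof.* The closure of $H$ is a commutative submonoid, and we work inside it.

Let $\mathcal A$ be the set of non-invertible points $\gamma(0)$, where $\gamma$ is smooth on $[0,1]$ and $\gamma((0,1])\subset H$. It is nonempty: follow a segment from $\iota$ until it first leaves $H$. It is also closed under squaring.

Put $X(x)=dL_x(\iota)$. Choose $b=\gamma(0)\in\mathcal A$ for which $X(b)$ has minimal rank, and let $\beta(\tau)=b\star\gamma(\tau)$. The chain rule gives
$$X(\beta)=dL_{\gamma}(b)\,X(b)=dL_b(\gamma)\,X(\gamma).$$
The first equality shows that $\ker X(\beta(\tau))=\ker X(b)$ for all $\tau$. For $\tau>0$ this holds because $L_{\gamma(\tau)}$ is a diffeomorphism, and for $\tau=0$ by minimality. The second equality shows that $\beta'$ lies in the image of $X(\beta)$ for $\tau>0$, since $X(\gamma)$ is then invertible.

Let $W$ be a complement of $\ker X(b)$. The maps $X(\beta(\tau))|_W$ are injective, so they have left inverses that are smooth on all of $[0,1]$. Hence $\beta'=X(\beta)\,\omega$ for a smooth $\omega:[0,1]\to W$.

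Using the exponential map of $H$, put
$$h(\tau)=\gamma(1)\star\exp\Big(-\int_\tau^1\omega\Big)\in H.$$
The paths $b\star h$ and $\beta$ both solve $y'=X(y)\omega$ and agree at $\tau=1$. They are therefore equal.

Set $\eta=\gamma\star h^{-1}$ and $o=\eta(0)=b\star h(0)^{-1}$. Then $b\star\eta=b$, and so $o\star\eta=o$. ∎

**Lemma 3.2.** *In the situation of Lemma 3.1, let $Z=\{x:x\star o=o\}$ and $\chi(x)=\det dL_x(o)$. Then:*

1. *$Z$ is a submonoid, and $\chi$ is multiplicative on $Z$.*
2. *Near $o$, $Z$ is a submanifold of positive dimension, with tangent space $\ker dR_o(o)=\ker dL_o(o)$.*
3. *$\chi|_Z$ vanishes at $o$ to a finite positive order.*

*Proof.* (1) Associativity makes $Z$ a submonoid. Multiplicativity follows from the chain rule, as $L_y$ fixes $o$ for $y\in Z$.

(2) We use Cartan's linearization of a retraction [4]. Translate $o$ to the origin. The map $\pi=R_o$ is idempotent, and so is $\Pi=d\pi(0)$. The map $\psi=\Pi\pi+(1-\Pi)(\mathrm{id}-\pi)$ satisfies $d\psi(0)=1$ and $\psi\pi=\Pi\psi$. Thus $Z=\pi^{-1}(0)$ is locally a submanifold with tangent space $\ker\Pi$.

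Its dimension is positive because it contains the points $\eta(\tau)\neq o$ for $\tau>0$. Finally, $L_o=R_o$ on the open set $H$, so their derivatives agree at $o$.

(3) By (2), $dL_o(o)$ vanishes on $T_oZ\ne0$, so $\chi(o)=0$. Take $x=\eta(\tau)$ with $\tau>0$ small. Then $dL_x(o)$ has norm less than $1/2$ on $T_oZ$. So $L_x$ at least halves the distance to $o$ of the points of $Z$ near $o$.

Choose such a point $y=\eta(\tau')$ with $\tau'>0$. The iterates $L_x^k(y)$ are within $O(2^{-k})$ of $o$, while
$$\chi(L_x^k(y))=\chi(x)^k\chi(y),\qquad \chi(x)\chi(y)\ne0.$$
So $\chi|_Z$ cannot vanish to order $m$ when $2^{-m}<|\chi(x)|$. ∎

### 3.2 Scalar operators

**Proposition 3.3.** *Every smooth monoid on $\mathbb R$ is isomorphic, by a diffeomorphism of $\mathbb R$, to $(\mathbb R,+)$ or to $(\mathbb R,\times)$.*

*Proof.* The group $H$ is an open interval, so it is isomorphic to $(\mathbb R,+)$. We may assume $H\ne\mathbb R$ and apply Lemma 3.2.

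The idempotent maps $L_o$ and $R_o$ have derivative zero at $o$, so $o$ is an isolated fixed point of each. The fixed points of an idempotent map form its image, which is connected. Hence both maps are constant. It follows that $Z=\mathbb R$ and that $\chi(x)=L_x'(o)$ is a homomorphism to $(\mathbb R,\times)$.

Let $k$ be the order of $\chi$ at $o$. Comparing the coefficients of $(y-o)^k$ in $\chi(L_xy)=\chi(x)\chi(y)$ gives $\chi(x)^k=\chi(x)$. For $x=\eta(\tau)$ with $\tau>0$ small, we have $0<|\chi(x)|<1$. So $k=1$, and $\chi$ maps a neighborhood $U$ of $o$ diffeomorphically onto a neighborhood of $0$.

As $\tau\to0$, the map $L_x$ tends to the constant map $L_o$. It therefore sends any given bounded interval into $U$. The identity $\chi=\chi(x)^{-1}\,\chi\circ L_x$ then shows that $\chi$ is injective with nonzero derivative everywhere.

The image of $\chi$ contains a neighborhood of $0$ and is closed under multiplication by $\chi(x)^{-1}$. So it is all of $\mathbb R$. ∎

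## 4 Inexpressibility in the Source language

In this section, terms have a single free variable $A=[a_1,\dots,a_n]$. By Proposition 3.3, we may assume that every `reduce` is a sum or a product. The changes of coordinates cost only a map with a scalar body and a scalar primitive.

### 4.1 Removing products

Let $\mathfrak m$ be the maximal ideal of $\mathbb R[[a_1,\dots,a_n]]$. We compare values through their Taylor series at $A=0$.

**Lemma 4.1.** *Every Source term agrees modulo $\mathfrak m^n$ with a term whose reductions are all sums. The number of reductions, the number of inner reductions and the nesting do not increase.*

*Proof.* At $A=0$, every array that arises is constant. The value of every subterm is also independent of the positions of the enclosing maps. Both facts follow by induction on the term.

Consider an occurrence of `prod(C)`, and let $c$ be the common entry of $C$ at $A=0$.

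If $c\ne0$, replace the occurrence by $c^n\exp\sum_j\log(C_j/c)$. Here $\log$ is modified away from $1$ so that it is total and smooth. The value does not change near $A=0$.

If $c=0$, every $C_j$ lies in $\mathfrak m$, so the product lies in $\mathfrak m^n$. Replace it by $0$.

Smooth primitives, sums and products preserve congruence modulo $\mathfrak m^n$, and the claim follows. ∎

### 4.2 Systems of equations

A *system* with $R$ nodes is a list of functions $u_1,\dots,u_R$. Each $u_v$ depends on $A$ and on $d_v$ real arguments $x=(x_1,\dots,x_{d_v})$, and has the form
$$u_v(x)=\mathop{\bigodot}_{j=1}^n\ \varphi_v\big(x,\ a_j,\ (u_w(\sigma))_{w<v,\ \sigma}\big).\tag{1}$$
Here $\odot$ is a sum or a product, and $\varphi_v$ is smooth. The index $\sigma$ ranges over the $d_w$-tuples drawn from $x_1,\dots,x_{d_v},a_j$.

A node is *inner* if $d_v>0$. We require $d_R=0$ and call $u_R$ the *value* of the system. The system is *additive* if every $\odot$ is a sum.

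**Lemma 4.2.** *Let $t$ be a Source term of array type with $r$ reductions, $q$ of them inner, and nesting at most $p$, where $p\ge1$. The sum of the entries of $t$ is the value of a system with $r+1$ nodes, $q$ inner nodes, and all $d_v<p$. If the reductions of $t$ are sums, the system is additive.*

*Proof.* Consider a subterm inside $d$ map bodies, evaluated when those maps are at positions $i_1,\dots,i_d$. Put $x=(a_{i_1},\dots,a_{i_d})$. We maintain the following invariant for its value and for the variables in scope:

- each scalar is a fixed smooth function of $x$ and of the nodes built so far, evaluated at tuples drawn from $x$;
- entry $j$ of each array is such a function of $(x,a_j)$.

The invariant holds for $A$. It is preserved by primitives, pairs, projections and `let`.

Entry $j$ of a map is its body evaluated with $i_{d+1}=j$, so maps preserve it too. A `reduce` creates one node of the form (1), with $d_v=d<p$. A last node sums the entries of $t$. ∎

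Each occurrence of `reduce` gives one node, however often its result is used.

### 4.3 A degree bound

Let $\mathcal O=\mathbb C[[s_1,\dots,s_M]]$, with maximal ideal $\mathfrak n$. We use two standard facts.

**(F1)** *If $J\subset\mathfrak n$ has finite codimension in $\mathcal O$ and is generated by polynomials of degree at most $D$, then $\dim_{\mathbb C}\mathcal O/J\le D^M$.*

Indeed, $M$ general linear combinations of the generators still have an isolated zero at the origin [12, §14]. Bézout's inequality bounds the multiplicity of that zero by $D^M$ [8, §12.3].

**(F2)** *If $M=2R$ and $I\subset\mathfrak n$ is generated by $R$ elements, then for $K\ge1$,*
$$\dim_{\mathbb C}\mathcal O/(I+\mathfrak n^K)\ge\binom{K-1+R}{R}\ge(K/R)^R.$$

Indeed, $\mathcal O/I$ has dimension at least $R$ by Krull's height theorem, and so does its associated graded ring [12, §13]. By Noether normalization, that ring contains $R$ algebraically independent linear forms. Now count their monomials of degree less than $K$.

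**Proposition 4.3.** *Consider an additive system with $R$ nodes, $q$ inner nodes and all $d_v<p$. Suppose its value is congruent to $\lambda e_N$ modulo $\mathfrak m^{N+1}$, where $\lambda\ne0$ and $1\le N\le n$. Then*
$$N\le4R^4(2pR+1)^{2q}.$$

*Proof.* Put $M=2R$, $L=pM$ and $\Delta=(L+1)^q$. We may assume $N>M$.

After subtracting constants, every $u_v$ vanishes at $x=0$, $A=0$, and $\varphi_v(0)=0$. Replace each $\varphi_v$ by its Taylor series at $0$.

**Step 1: power sums as variables.** Give weight 1 to the $x_i$ and to a new variable $y$, and weight $m$ to an indeterminate $s_m$. Let $S$ be the operator on power series that is linear over all variables other than $y$, and that sends
$$y^0\mapsto n,\qquad y^m\mapsto s_m\quad(m\ge1).$$
Define
$$U_v(x)=S\,\varphi_v\big(x,y,(U_w(\sigma))_{w<v,\ \sigma}\big),\tag{2}$$
where $\sigma$ is now drawn from $x$ and $y$. These series have no constant term. Substituting $s_m=\sum_ja_j^m$ turns $U_v$ into the Taylor series of $u_v$.

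Define polynomials $E_k$ of weight $k$ by
$$\sum_{k\ge0}E_k\tau^k=\exp\Big(\sum_{m\ge1}(-1)^{m-1}\frac{s_m\tau^m}{m}\Big).\tag{3}$$
The same substitution turns $E_k$ into $e_k$. The first $n$ power sums are algebraically independent, so
$$U_R=\lambda E_N+(\text{terms of weight}>N).$$

Now set $s_m=0$ for all $m>M$. Then $S$ kills every multiple of $y^{M+1}$. So (2) remains valid over $\mathcal O$ modulo the powers $x_i^{M+1}$ and $y^{M+1}$, and we work in these quotient rings from now on.

Each equation involves at most $p$ of the variables $x_i,y$. Hence *any product of more than $L$ elements of the ideal $(x,y)$ is zero*.

Write $F=U_R\in\mathcal O$ and $\partial_m=\partial/\partial s_m$. Let $J_0=(\partial_1F,\dots,\partial_MF)$.

**Step 2: the singularity is isolated and has high order.** By (3),
$$\partial_mF=\pm\frac{\lambda}{m}E_{N-m}+(\text{terms of weight}>N-m).\tag{4}$$
Every variable has weight at most $M$. Therefore
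$$J_0\subset\mathfrak n^K,\qquad K=\lceil N/M\rceil-1\ge1.$$

Suppose that $E_{N-1},\dots,E_{N-M}$ all vanish at a point $s\in\mathbb C^M$. The recurrence
$$kE_k=\sum_{m=1}^M(-1)^{m-1}s_mE_{k-m}$$
then gives $E_k(s)=0$ for all $k\ge N-M$. So (3) is a polynomial in $\tau$ without complex zeros. It must be constant, which forces $s=0$.

By the Nullstellensatz, the ideal of these $M$ weighted homogeneous polynomials contains every monomial of sufficiently large weight. By (4), each such monomial lies in $J_0$ modulo terms of larger weight. Iterating, it lies in $J_0+\mathfrak n^l$ for every $l$. By Krull's intersection theorem, it lies in $J_0$. Thus $J_0$ has finite codimension.

**Step 3: one equation per node makes the system polynomial.** Let $z_v=U_v(0)\in\mathfrak n$. Put $I_v=(z_1,\dots,z_v)$ and $I=I_R$. Let $q_v$ be the number of inner nodes before $v$. In this step, degree means total degree in $s_1,\dots,s_M$.

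We claim that $U_v$ is congruent modulo $I_{v-1}$ to a polynomial $Q_v$ of degree at most $(L+1)^{q_v}$.

Assume this for all $w<v$. Since $z_w\in I_{v-1}$, we have
$$U_w\equiv Q_w-Q_w(0)\pmod{I_{v-1}},$$
where $Q_w(0)$ means evaluation at $x=0$. The right side is zero unless $w$ is inner. If $w$ is inner, it has degree at most $(L+1)^{q_v-1}$, and its evaluation at any $\sigma$ lies in $(x,y)$.

So, modulo $I_{v-1}$, all arguments of $\varphi_v$ lie in $(x,y)$. Only products of at most $L$ arguments survive. The series $\varphi_v$, evaluated at these arguments, is then a polynomial of degree at most $(L+1)^{q_v}-1$. The same holds for each partial derivative of $\varphi_v$. The operator $S$ is $\mathcal O$-linear and raises degree by at most one, which proves the claim.

In particular, $I=(Q_1(0),\dots,Q_R(0))$ is generated by polynomials of degree at most $\Delta$.

Next, differentiate (2):
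$$\partial_mU_v=[y^m]\,\varphi_v(\cdots)+S\sum_{w,\sigma}\varphi_{v;w,\sigma}(\cdots)\,(\partial_mU_w)(\sigma).$$
Here $[y^m]$ extracts a coefficient, and $\varphi_{v;w,\sigma}$ is the derivative of $\varphi_v$ in the indicated argument. Modulo $I$, both $\varphi_v(\cdots)$ and $\varphi_{v;w,\sigma}(\cdots)$ have degree at most $\Delta-1$. By induction, $\partial_mU_v$ is congruent modulo $I$ to a polynomial of degree at most $v\Delta$.

Consequently, $J=I+J_0$ is generated by polynomials of degree at most $R\Delta$.

**Step 4: comparison.** By Step 2, $J$ has finite codimension and $J\subset I+\mathfrak n^K$. Facts (F2) and (F1) give
$$(K/R)^R\le\dim_{\mathbb C}\mathcal O/J\le(R\Delta)^{2R}.$$
Hence $K\le R^3\Delta^2$, and $N\le2R(K+1)\le4R^4\Delta^2$. ∎

### 4.4 Inexpressibility theorem

We can now combine the three steps.

**Theorem 4.4.** *Let $t$ be a Source term that computes the gradient of `prod` on a neighborhood of the zero array of length $n$. Suppose $t$ has $r$ reductions, $q$ of them inner, and nesting at most $p$, where $p\ge1$. Then*
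$$n-1\le4(r+1)^4\big(2p(r+1)+1\big)^{2q}.$$
*In particular, $t$ contains $\Omega(\log n/\log\log n)$ array operations. A size-generic term can therefore be correct for only finitely many $n$.*

*Proof.* We may assume $n\ge2$. The entries of $t$ sum to $e_{n-1}$. By Lemmas 4.1 and 4.2, there is an additive system with $r+1$ nodes whose value is $e_{n-1}$ modulo $\mathfrak m^n$. Apply Proposition 4.3 with $N=n-1$.

If $t$ has at most $m\ge2$ array operations, we can take $r,q,p\le m$. The inequality then gives $n\le m^{O(m)}$. ∎

**Corollary 4.5.** *For a smooth monoid $\star$ on $\mathbb R$, the gradient of `reduce` over $\star$ is computed by a size-generic Source term if and only if $\star$ is a group.*

*Proof.* Let $\chi$ be the isomorphism of Proposition 3.3, and let $P=a_1\star\cdots\star a_n$.

In the additive case, entry $i$ of the gradient is $\chi'(a_i)/\chi'(P)$. This takes one `reduce` and one map.

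In the multiplicative case, $\prod_j\chi(a_j)=\chi(P)$. The chain rule turns any term for the gradient of $P$ into a term for the gradient of `prod`, contradicting Theorem 4.4. ∎

## 5 Beyond the Source language

In this section, we add shifts, then hand-written derivatives, and finally arrays of tuples.

### 5.1 Shifts

**Theorem 5.1.** *No size-generic Target term without scans computes the gradient of `prod` for infinitely many lengths.*

*Proof.* Normalizing the term removes its lambda abstractions, independently of $n$. We obtain a Source term $t$ with shifts, say $k$ of them. Take $n\ge2(k+1)$. Every array has length $n-l$ for some $0\le l\le k$.

Repeat the proof of Lemma 4.2 with windows in place of entries. Entry $j$ of an array of length $n-l$ is now a function of $x$ and of the window $(a_j,\dots,a_{j+l})$. The tuple $x$ lists the windows of the enclosing maps. Both shifts preserve this invariant. Each node is then a sum or product over the windows of one length.

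Let $n'=\lfloor n/(k+1)\rfloor-1$. Set $a_{(k+1)m}=b_m$ for $1\le m\le n'$, and set all other entries to 1. A window contains at most one $b_m$, and each $b_m$ occurs exactly once at each offset.

A node therefore splits into at most $k+1$ sums or products over $B=[b_1,\dots,b_{n'}]$. The remaining windows consist of ones and all contribute the same value. Their total contribution is a multiple or a power of that value, so it needs no reduction.

Unfolding these equations gives a Source term in $B$ for the entries of $t$ at the positions $(k+1)m$. The number of its array operations is bounded in terms of $t$ alone. It computes the gradient of `prod(B)`, so Theorem 4.4 bounds $n'$, and hence $n$. ∎

### 5.2 Hand-written derivatives

One might hope to repair Source by making the missing gradient a primitive. For $k\ge1$, define an array operation by
$$\mathtt{prod}_k(A,B^1,\dots,B^{k-1})_i=\sum_{j_1,\dots,j_{k-1}}B^1_{j_1}\cdots B^{k-1}_{j_{k-1}}\prod_{j\notin\{i,j_1,\dots,j_{k-1}\}}a_j .$$
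The sum is over distinct indices different from $i$. Thus $\mathtt{prod}_1$ is the gradient of `prod`, and $\mathtt{prod}_{k+1}$ is the reverse derivative of $\mathtt{prod}_k$ with respect to $A$.

**Theorem 5.2.** *For every $k\ge1$, no size-generic term of Source extended with $\mathtt{prod}_1,\dots,\mathtt{prod}_k$ computes $\mathtt{prod}_{k+1}$ for infinitely many lengths.*

*Proof.* Take $n\ge k+2$, and bind the $B$ arguments of such a term to arrays of ones. Its entries then sum to $(k+1)!\,e_{n-k-1}$.

We extend Lemma 4.1, working modulo $\mathfrak m^{n-k}$. The new operations preserve constant arrays and congruences. Consider an occurrence of $\mathtt{prod}_l(C,B^1,\dots,B^{l-1})$ with $l\le k$, and let $c$ be the common entry of $C$ at $A=0$.

If $c=0$, every entry of the result lies in $\mathfrak m^{n-l}\subset\mathfrak m^{n-k}$. Replace the occurrence by a zero array.

If $c\ne0$, put $T^m_j=B^m_j/C_j$ near $A=0$. Entry $i$ of the result is
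$$\frac{\prod_jC_j}{C_i}\sum_{j_1,\dots,j_{l-1}}T^1_{j_1}\cdots T^{l-1}_{j_{l-1}},$$
again over distinct indices different from $i$. By inclusion–exclusion, the sum is a polynomial in the $T^m_i$ and in the sums $\sum_j\prod_{m\in G}T^m_j$, for $G\subset\{1,\dots,l-1\}$. The product is removed as in Lemma 4.1.

Lemma 4.2 now gives an additive system whose size is bounded independently of $n$. Proposition 4.3, with $N=n-k-1$, bounds $n$. ∎

### 5.3 General arrays

We now allow array entries to be tuples of reals of fixed size, and allow `reduce` over any smooth monoid on $\mathbb R^d$. For a cotangent $z\in\mathbb R^d$, the reverse derivative of such a reduction has entries
$$V_i(a,z)=\nabla_{a_i}\langle z,\ a_1\star\cdots\star a_n\rangle.$$

Its *width* $w_n$ is the least $w$ for which
$$V_i(a,z)=g_i\big(a_i,h(a,z)\big)\qquad(1\le i\le n),$$
with all $g_i$ smooth and $h$ a smooth map to $\mathbb R^w$. The width counts the scalars that must be shared between positions. It puts no restriction on how they are computed.

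**Lemma 5.3.** *Let $c$ be smooth near $0\in\mathbb R$, with a zero of finite order $k\ge1$ there. Put $P(y)=\prod_{j=1}^nc(y_j)$. Suppose that $\partial_iP=g_i(y_i,h(y))$ near $0$ for all $i$, with $g_i$ smooth and $h$ a smooth map to $\mathbb R^w$. Then $w\ge n-1$.*

*Proof.* Suppose $w+1<n$, and put $\rho=c'/c$. Near $0$, we have $\rho(x)=k/x+(\text{smooth})$. So $\rho^{(k)}(x)=\theta(x)/x^{k+1}$, with $\theta$ smooth and $\theta(0)\ne0$. Define smooth functions
$$G_i(y)=y_i^{k+1}\,(\partial_1^kg_i)(y_i,h(y))-P(y)\,\theta(y_i),$$
where $\partial_1$ differentiates the first argument.

Consider a point $y$ with nonzero coordinates near which $(h,P)$ has constant rank. Such points are dense. Since $w+1<n$, a regular curve through $y$ keeps both $h$ and $P$ constant. Some coordinate $y_i$ has nonzero derivative along this curve. Therefore
$$g_i(x,h(y))=P(y)\rho(x)$$
for all $x$ near $y_i$. Differentiating $k$ times in $x$ gives $G_i(y)=0$. By density, $G_1\cdots G_n$ vanishes identically near $0$.

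However, each $G_i$ has a nonzero Taylor series at $0$. The monomial $(y_1\cdots y_n)^k$ occurs in its second term and not in its first. Formal power series form an integral domain, so this is a contradiction. ∎

With $c(x)=x$, the lemma shows that a Source term without inner reductions needs at least $n-1$ reductions for the gradient of `prod`. The first construction of Example 1.2 is thus optimal among such terms.

**Theorem 5.4.** *Let $\star$ be a smooth monoid on $\mathbb R^d$. If it is a commutative group, then $w_n\le2d$. Otherwise $w_n\ge\lfloor n/2\rfloor-1$.*

*Proof.* There are three cases.

*The group $H$ is commutative and equals $\mathbb R^d$.* With $P=a_1\star\cdots\star a_n$, we have
$$V_i=\big(dL_{P\star a_i^{-1}}(a_i)\big)^{\mathsf T}z.$$
Take $h=(P,z)$. This is the rule of [3].

*The group $H$ is commutative and differs from $\mathbb R^d$.* By Lemma 3.2, there is a smooth curve $\gamma$ in $Z$, with $\gamma(0)=o$, such that $c=\chi\circ\gamma$ has a zero of finite positive order. Substitute
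$$a_i=\gamma(y_i),\qquad z=\nabla\chi(a_1\star\cdots\star a_n).$$
Since $\chi$ is multiplicative on $Z$,
$$\partial_i\prod_jc(y_j)=\langle V_i(a,z),\gamma'(y_i)\rangle.$$
Lemma 5.3 gives $w_n\ge n-1$.

*The group $H$ is not commutative.* Translate $\iota$ to the origin. Then
$$x\star y=x+y+\beta(x,y)+(\text{terms of order}\ge3),$$
with $\beta$ bilinear. The Lie bracket $\beta(u,v)-\beta(v,u)$ is not identically zero. Choose $u,v,z$ such that $\alpha=\langle z,\beta(u,v)\rangle$ differs from $\alpha'=\langle z,\beta(v,u)\rangle$.

At $a=0$, form the square matrix with entries $\langle u,(\partial V_i/\partial a_j)v\rangle$, for odd $i$ and even $j$ up to $2\lfloor n/2\rfloor$. Since $i\ne j$, this matrix factors through $dh$. Its rank is therefore at most $w_n$.

Its entries are $\alpha$ for $i<j$ and $\alpha'$ for $i>j$. Subtracting the constant matrix $\alpha'$ leaves an invertible triangular matrix. So its rank is at least $\lfloor n/2\rfloor-1$. ∎

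In the cost model of [10], an array operation on length $n$ costs $\Omega(n)$. A map or a reduction pays for its function argument once per entry.

**Corollary 5.5.** *Consider size-generic first-order terms with maps, reductions and shifts on arrays of tuples of reals. If $\star$ is a commutative group, such a term computes $V$ at cost $O(n)$. Otherwise, every such term computing $V$ has cost $\Omega(n^2)$.*

*Proof.* The first case of the preceding proof gives the upper bound.

For the lower bound, note that every array has length $n-O(1)$. An array operation inside a function argument therefore forces cost $\Omega(n^2)$.

Suppose there is no such operation. Arrays of length $n$ come from the input through maps alone. So output entry $i$ is a smooth function of $a_i$, of $z$, and of the results of the reductions. This bounds $w_n$ independently of $n$, contradicting Theorem 5.4. ∎

**Example 5.6 (The quadratic bound is attained for `prod`).** Upper triangular $2\times2$ matrices form a smooth monoid on $\mathbb R^3$. Let $T(x)$ be the upper right entry of
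$$\prod_{j=1}^n\begin{pmatrix}a_j-x&1\\0&a_j\end{pmatrix}.$$
Telescoping gives
$$xT(x)=\prod_ja_j-\prod_j(a_j-x).$$
Hence $T(a_i)=\prod_{j\ne i}a_j$ as polynomials. Mapping $T$ over $A$ computes the gradient at cost $O(n^2)$. The restriction to scalar entries in Theorem 4.4 is therefore essential.

## 6 Discussion and future work

**Number of array operations.** For a fixed length, our bounds are $\Omega(\log n/\log\log n)$ and $O(\sqrt n)$. We have not closed this gap. When $q$ and $p$ are fixed, Theorem 4.4 gives the polynomial bound $r=\Omega(n^{1/(2q+4)})$.

**Non-smooth primitives.** The proof of Theorem 4.4 only inspects the program near $A=0$. It thus permits division and logarithms in scalar code, provided they are smooth at the arguments they receive there. It does not cover tests for zero. With those, the gradient of `prod` can be computed by counting the zero entries [15].

**Indices and parameters.** Access to positions gives a term of quadratic cost, since a smooth function can test equality of integers. The width bound of Theorem 5.4 still applies, because $g_i$ may depend on $i$. Theorem 4.4 also leaves out the extension in [10] where the operator of `reduce` has free variables.

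**Differentiating Target.** We leave open whether scalar sum and product scans suffice to compute their own reverse derivatives at linear cost.

## 7 Related Work

**AD for array languages.** Scan-based rules for general reductions appear in [10, 14, 15]. Bruun et al. [3] remove the scans for commutative operators that are invertible, possibly after a lifting, which for multiplication uses zero tests. These works give upper bounds. We know of no earlier proof that scans are necessary. Our bounds concern the array vocabulary, and they are consistent with the Baur–Strassen theorem [2], which allows a different circuit for each length.

**Lower bounds for pooling.** Wagstaff et al. [18] bound the number of sums needed to represent continuous functions on sets. Syed, Nambiar and Siegel [17] obtain bounds for pooling over tuples. Both treat continuous maps and a single stage of pooling. Theorem 4.4 assumes smoothness and concerns exact computation, but covers products, shared intermediate arrays and arbitrary nesting.

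**Algebraic complexity.** The use of Bézout's theorem for lower bounds on elementary symmetric functions goes back to Strassen [16]. Arguments based on a small singular locus are used by Kumar [11] and by Chatterjee et al. [5]. We apply these ideas in truncated power-sum coordinates, where the bound variables become nilpotent. The recurrence argument in Step 2 resembles the treatment of consecutive symmetric polynomials in [6]. Example 5.6 uses the classical matrix formula for divided differences [13].

**Smooth monoids.** The polynomial analogue of Proposition 3.3 is known; see [1]. The contraction argument in Lemma 3.2 is in the spirit of the work of Grabowski and Rotkiewicz on smooth actions of $(\mathbb R,\times)$ [9]. For background on Lie groups, see [7].

## 8 Conclusion

We showed that smooth maps and reductions on real arrays cannot express the gradient of the product by a size-generic program (§4). Shifts do not supply that gradient (§5.1), and finitely many derivatives of the product do not supply the next one (§5.2). With arrays of tuples, a scan-free reverse derivative of `reduce` has linear cost only for commutative groups (§5.3). The scans in the transformation of Huot and Shaikhha therefore cannot be removed by any optimization that stays within the rest of their Target language and works for all lengths.
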